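\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{lmodern}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Real Critical Points on Smooth Varieties:\\ Lower Bounds and an Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $V\subset\C^n$ be an irreducible algebraic set of dimension $d$,
defined over $\R$, with a real point and a smooth projective closure.
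Safey El Din and Spaenlehauer bounded the number of complex critical
points on $V$ of a generic polynomial of degree $D$ by a quantity
$\Delta(V,D)$, of order $D^d$, built from the polar degrees of $V$. We
ask how many of these points can be real when $V$ is fixed and $D$
grows. For $d\geq 2$, we construct polynomials of degree $D$ with
$\Delta(V,D)-O(D^{d-2})$ nondegenerate critical points in any
prescribed non-empty open subset of the real locus. In particular, on
a surface the loss is bounded independently of $D$. We also show that,
for curves, the bound may fail to be attained in every degree. For
each even $e\geq 4$ we give a smooth plane curve of degree $e$, with
real points, on which the loss is at least $e(e-2)$ for all $D$, with
equality for large $D$.
\end{abstract}

\section{Introduction}

\textbf{Problem statement.} Let $V\subset\C^n$ be a
$d$-equidimensional algebraic set defined over $\R$, and let
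$\delta_1(V),\ldots,\delta_{d+1}(V)=\deg(V)$ be the degrees of its
generic polar varieties. When the projective closure of $V$ is smooth,
Safey El Din and Spaenlehauer \cite[Thm.~1, case $i=0$]{SS} proved that
a generic polynomial of degree $D$ has at most
\[
\Delta(V,D)=\sum_{j=0}^{d}\delta_{j+1}(V)\,(D-1)^j
\]
complex critical points on $V$.

Let $U$ be an open subset of the manifold of regular real points of
$V$. We write $R(U,D)$ for the largest number of nondegenerate critical
points that a real polynomial of degree at most $D$ can have on $U$,
and $R(V,D)$ when $U$ is the whole manifold. Nondegenerate critical
points survive small perturbations. Hence $R(U,D)$ is reached by a
polynomial of degree $D$ with rational coefficients, and
$R(V,D)\leq\Delta(V,D)$ when the projective closure is smooth. We call
$\Delta(V,D)-R(V,D)$ the \emph{real deficiency}, and we study two
questions in which $V$ is fixed.
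\begin{itemize}
\item How many terms of $\Delta(V,D)$ are accounted for by real
  critical points?
\item If $V$ has real points, does the real deficiency vanish for
  large $D$?
\end{itemize}

\textbf{Motivations and prior works.} The bounds of \cite{NR,SS} count
complex points, and the cost of the algorithm of \cite{SS} is governed
by $\Delta(V,D)$. In optimization only the real critical points
matter. The real locus of $V$ may be a tiny convex sphere while its
polar degrees are large, so one could expect a much better real bound
for such a variety.

Sharpness over $\R$ is known for special varieties. On $\R^d$, a sum
of Chebyshev polynomials in separate variables has $(D-1)^d$ real
critical points. Kozhasov \cite{Koz} proved that the complex count for
homogeneous polynomials on the sphere is reached by real points.
Critical points of patchworked polynomials on the torus are studied in
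\cite{IS,Dem}, and orders of growth for more general singularities on
spheres in \cite{LS}.

For arbitrary varieties, the closest results concern zeros rather than
critical points. Scheiderer \cite{Sch} proved that on a smooth
projective real curve with a real point, every real divisor of large
degree is equivalent to a sum of real points. Di Dio and Kummer
\cite[Lemma 4.2]{DK} obtained a higher-dimensional version. Further
work on asymptotically maximal real complete intersections is reported
in \cite[Sec.~1]{BKP} (reference [ABW26] there, which we have not
seen). The degree required in Scheiderer's theorem can be arbitrarily
large when the real locus is small \cite{BKP}; see also
\cite[Sec.~4]{Stub}. For a given curve, however, these obstructions
affect only finitely many degrees.

The first-order estimate $R(V,D)=\deg(V)D^d+O(D^{d-1})$, for $V$
irreducible with a real point and a smooth projective closure, follows
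quickly from these ideas. One applies Scheiderer's argument and Rolle's
theorem on a curve section, and then raises the dimension as in
\cite{Koz}. This multiplies the deficiency of the curve by
$(D-1)^{d-1}$. We know of no earlier result which determines the second
term for arbitrary $V$, or which gives an obstruction valid in all
degrees on a smooth irreducible variety with real points.

\textbf{Main results.} Our first result is that the second term is real
too, as soon as $d\geq 2$. It needs a weaker smoothness assumption than
\cite{SS}.

\begin{theorem}\label{thm:main}
Let $V\subset\C^n$ be an irreducible algebraic set of dimension
$d\geq 2$, defined over $\R$, whose projective closure is nonsingular
in codimension one. Let $U$ be a non-empty open subset of
$\reg(V)\cap\R^n$. There is a constant $C=C(V,U)$ such that, for every
$D\geq 2$,
\[
R(U,D)\;\geq\;\delta_{d+1}(V)(D-1)^d+\delta_d(V)(D-1)^{d-1}-C(D-1)^{d-2}.
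\]
\end{theorem}

\begin{corollary}\label{cor:main}
Let $V$ be $d$-equidimensional and defined over $\R$, with $d\geq2$
and with a smooth projective closure. If every irreducible component of
$V$ has a real point, the real deficiency is $O(D^{d-2})$; in
particular it is bounded when $d=2$. Otherwise it is at least
$(D-1)^d$.
\end{corollary}

Our second result answers the second question negatively, in dimension
one.

\begin{theorem}\label{thm:curve}
Let $e\geq4$ be even, and let $V_\varepsilon\subset\C^2$ be the curve
$x^2+y^2+x^e+2y^e=\varepsilon^2$. For every sufficiently small
$\varepsilon>0$, its projective closure is smooth, it has real points,
and
\[
R(V_\varepsilon,D)\;\leq\; eD\;=\;\Delta(V_\varepsilon,D)-e(e-2)
\qquad\text{for all }D\geq1.
\]
Equality holds for all large $D$.
\end{theorem}

\begin{example}
For small $\varepsilon>0$, let $V\subset\C^3$ be the surface
$x^2+y^2+z^2+x^4+2y^4+z^4=\varepsilon^2$. Its real locus is a small
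convex sphere, and $\Delta(V,D)=4(D-1)^2+12(D-1)+36$. Its section by
$z=0$ is the curve of Theorem~\ref{thm:curve}. Raising the dimension
from this section guarantees no more than $4D(D-1)$ real critical
points, which is $8(D-1)+36$ below the bound. By
Theorem~\ref{thm:main}, other polynomials miss the bound by a constant
at most.
\end{example}

Theorem~\ref{thm:main} reduces to the case of surfaces. There we use a
patchworked polynomial $\sum_j t^{(k-j)^2}y^jF_j$ in the style of Viro
\cite{Viro}. Its critical points come from the zeros of the
differentials $(j+1)\,dF_j/F_j-j\,dF_{j+1}/F_{j+1}$ on the curve $y=0$.
The number of these differentials grows linearly with $D$, so all but
boundedly many of them must have \emph{only} real zeros. They escape the
obstruction of Theorem~\ref{thm:curve} because their residues at real
points have both signs. The sum of these residues, suitably weighted,
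telescopes, and it must be positive since the $F_j$ are polynomials. We
meet both requirements through a convexity property of the zero-free
differentials of Gunning and Narasimhan \cite{GN}.

The constant $C$ is not made explicit. We do not know whether the
deficiency of a surface can stay positive for all $D$, nor whether the
exponent $d-2$ is optimal for $d\geq3$.

\textbf{Organization of the paper.} Section~\ref{sec:prelim} fixes
notation and collects elementary constructions. In
Section~\ref{sec:main} we derive Theorem~\ref{thm:main} and
Corollary~\ref{cor:main} from a statement on differentials with only
real zeros, which is established in Section~\ref{sec:diff}.
Section~\ref{sec:curve} contains the proof of Theorem~\ref{thm:curve}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic definitions}

\textbf{Polar degrees.} For $1\leq i\leq d$, the number $\delta_i(V)$
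is the degree of the closure of the critical locus, on $\reg(V)$, of a
generic linear map to $\C^i$. Assume that $V$ is irreducible and that
its projective closure $\overline V$ is nonsingular in codimension one.
On the smooth locus of $\overline V$, let $K$ be the canonical class,
$L$ the hyperplane class, and $W$ the \emph{reduced} divisor at
infinity. Then
\begin{equation}\label{eq:delta}
\delta_d(V)=(K+W+dL)\cdot L^{d-1}.
\end{equation}
Indeed, generic linear forms $a_1,\ldots,a_d$ define a finite map
$\overline V\to\P^d$, and $W$ is the reduced preimage of the hyperplane
at infinity. Along this hyperplane, a generator of the sheaf of
logarithmic $d$-forms pulls back to such a generator at the generic
points of $W$. So $da_1\wedge\cdots\wedge da_d$ is a section of
$K+W+dL$ which vanishes on no component of $W$. Its divisor is the
closure of the polar variety, and it is reduced by Kleiman's
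transversality theorem.

\textbf{Real curves.} Let $X$ be a smooth connected projective curve of
genus $\gamma$, defined over $\R$, with conjugation $\sigma$. The
components of $X(\R)$ are called ovals. For a meromorphic function or
differential $\eta$ we put $\eta^*=\overline{\sigma^*\eta}$, and we call
$\eta$ \emph{real} if $\eta^*=\eta$. A principal $\sigma$-invariant
divisor is the divisor of a real function. A \emph{real disc} is a
closed coordinate disc on which $\sigma$ is $z\mapsto\bar z$.

Suppose that $X\subset\P^n$ and that $H$ is the divisor cut on $X$ by
the hyperplane at infinity. By Serre's vanishing theorem, for all large
$N$, every real function with poles bounded by $NH$ is the restriction
of a real polynomial of degree at most $N$.

\textbf{Normalized differentials.} Let $A=\sum A(p)\,p$ be a divisor of
degree zero on $X$ with real coefficients. It is classical that there is
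a unique differential $\omega[A]$ with at most simple poles, with
residue $A(p)$ at each point $p$, and with purely imaginary periods. It
is linear in $A$, it is real if $A$ is $\sigma$-invariant, and
$\omega[\dv F]=dF/F$. Away from its poles, $\omega[p-q]$ depends
continuously on $p$. We set $|A|=\sum|A(p)|$.

\subsection{Totally real divisors}

The following is a variant of Scheiderer's theorem \cite{Sch}, with
distinct points confined to an arc. As in \cite{Sch}, the point is the
compactness of the real Jacobian.

\begin{lemma}\label{lem:divisor}
Let $J\subset X(\R)$ be a non-empty open arc. There is an integer $b_0$
such that every $\sigma$-invariant divisor $E$ of degree $b\geq b_0$,
having even degree on each oval, is linearly equivalent to a sum of $b$
distinct points of $J$.
\end{lemma}

\begin{proof}
We may assume $\gamma\geq1$. Fix $q\in J$. The identity component $T$
of the group of real points of the Jacobian is a compact torus of
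dimension $\gamma$. The class of $E-bq$ lies in $T$. Indeed, the real
points of $E$ can be moved along their ovals until $E$ is an integer
combination of divisors $p+\sigma p$, and then each $p$ can be moved to
$q$.

No nonzero holomorphic differential vanishes on $J$. So the map
$J^\gamma\to T$, $(p_i)\mapsto\sum[p_i-q]$, is a local diffeomorphism
at some tuple of distinct points. Choose disjoint arcs
$J_0,J_1,\ldots,J_\gamma\subset J$ such that it maps
$J_1\times\cdots\times J_\gamma$ diffeomorphically onto an open set
$O$. As $T$ is compact and connected, there is $l\geq3$ such that every
element of $T$ is a sum of $l$ elements of $O$.

Let $b\geq b_0=l\gamma$, and pick $b-l\gamma$ distinct points in $J_0$.
It remains to write a given element of $T$ as $o_1+\cdots+o_l$ with
$o_i\in O$. Since $l\geq3$, any two of the $o_i$ vary independently on
the manifold of solutions. A general solution therefore gives $l\gamma$
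distinct points.
\end{proof}

\subsection{Creating critical points}

\begin{lemma}\label{lem:cylinder}
Let $U\subset\reg(V)\cap\R^n$ be open, let $w$ be a real polynomial of
degree at most $a$, and let $Z$ be the set of points of $U$ where $w=0$
and $d(w|_U)\neq0$. Let $G(x,u)=\sum_iG_i(x)u^i$ be a real polynomial
with $\deg(G_i)\leq D-ai$. If $G$ has $N$ nondegenerate critical points
on $Z\times\R$, then $R(U,D)\geq N$.
\end{lemma}

\begin{proof}
The polynomial $g=G(x,w(x)/\varepsilon)$ has degree at most $D$. Near a
point of $Z$, take coordinates $(z,w)$ on $U$ and put $w=\varepsilon u$.
Then $g=G(x(z,\varepsilon u),u)$ tends to $G|_{Z\times\R}$ in the $C^2$
topology on compact sets as $\varepsilon\to0$. So the $N$ critical
points persist, and they stay distinct.
\end{proof}

The next lemma is a one-variable patchworking; compare \cite{Viro,IS}.

\begin{lemma}\label{lem:layers}
Let $y,F_1,\ldots,F_k$ be smooth functions on a real surface, and let
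$Y$ be the curve $\{y=0,\ dy\neq0\}$. Assume that $F_1|_Y$ has at least
$N_0$ simple zeros. For $1\leq j<k$, assume that the restriction to
$Y\cap\{F_jF_{j+1}\neq0\}$ of
\begin{equation}\label{eq:omegaj}
\omega_j=(j+1)\frac{dF_j}{F_j}-j\,\frac{dF_{j+1}}{F_{j+1}}
\end{equation}
has at least $N_j$ simple zeros. Then for small $t>0$, the function
$G=\sum_{i=1}^k t^{(k-i)^2}y^iF_i$ has at least $N_0+\cdots+N_{k-1}$
nondegenerate critical points.
\end{lemma}

\begin{proof}
Set $F_0=0$ and fix $0\leq j<k$. In local coordinates $(z,y)$ near a
point of $Y$, substitute $y=t^{2(k-j)-1}s$. The exponent of $t$ in the
$i$-th term is then $(i-j)(i-j-1)$ plus a number independent of $i$.
After division by a power of $t$, the function $G$ thus converges in
$C^2$, on compact sets, to
\[
s^jF_j(z,0)+s^{j+1}F_{j+1}(z,0).
\]
For $j=0$, each simple zero of $F_1|_Y$ gives a nondegenerate critical
point with $s=0$. For $j\geq1$, the limit has a nondegenerate critical
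point in the variable $s$ at $s=-jF_j/((j+1)F_{j+1})\neq0$. The
critical value is a nonzero constant times $F_j^{j+1}/F_{j+1}^j$, whose
logarithmic differential is $\omega_j$. So each simple zero of
$\omega_j|_Y$ gives a nondegenerate critical point in $(z,s)$.

All these points persist for small $t$. Points obtained for different
$j$ are distinct, because $y$ has different orders of magnitude at
them.
\end{proof}

We will also use a smoothing of a line arrangement, in the manner of
Brusotti.

\begin{lemma}\label{lem:plane}
For every $m\geq2$, there is a real polynomial $P(u,v)$ of degree $m$
such that:
\begin{itemize}
\item $P(\cdot,v)$ has $m$ simple real roots for every real $v$ with
  $|v|\geq2m$;
\item there are $m(m-1)$ real points with $|v|<2m$ at which
  $P=\partial_uP=0$, $\partial_vP\neq0$ and $\partial_u^2P\neq0$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\ell_i=u-iv-i^2$ for $1\leq i\leq m$, and for small
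$\varepsilon>0$ put
\[
P=\prod_i\ell_i+\varepsilon^2\sum_{i<j}\ \prod_{l\neq i,j}\ell_l .
\]
Wherever all $|\ell_i|\geq1/2$, the polynomial $P$ has the sign of
$\prod\ell_i$. For $|v|\geq2m$ the roots in $u$ of this product are at
mutual distance at least $1$. This gives the first property.

The lines $\ell_i=0$ and $\ell_j=0$ meet at $v=-(i+j)$, and no third
line passes through their intersection. In the coordinates
$s=\ell_i/\varepsilon$ and $s'=\ell_j/\varepsilon$, the polynomial
$P/\varepsilon^2$ tends to a nonzero multiple of $ss'+1$. This
hyperbola is simply tangent to the direction $\partial_u$ at the two
points $(s,s')=\pm(1,-1)$. These tangencies persist, which gives the
second property.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Reduction to surfaces}

Let $d\geq3$. Take a general real hyperplane $w=0$ which meets $U$
transversely at some point. Let $V'=V\cap\{w=0\}$, and let
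$U'\subset U\cap V'$ be the set of points of transversality. By
Bertini's theorem, $(V',U')$ satisfies the assumptions of
Theorem~\ref{thm:main}. We have $\deg(V')=\deg(V)$, and
$\delta_{d-1}(V')=\delta_d(V)$ by \eqref{eq:delta} and adjunction.

Apply Lemma~\ref{lem:cylinder} to $g(x)+T_D(u)$, where $g$ reaches
$R(U',D)$ and $T_D$ is the Chebyshev polynomial. This gives
$R(U,D)\geq(D-1)R(U',D)$. A similar step is used for spheres in
\cite{Koz}.

So we assume from now on that $d=2$, and we write $e=\deg(V)$ and
$\delta=\delta_2(V)$. Small values of $D$ can be absorbed in the
constant, so it suffices to prove that
\begin{equation}\label{eq:goal}
R(U,D)\geq eD^2+(\delta-2e)D-O(1)\qquad\text{as }D\to\infty.
\end{equation}

\subsection{A dividing curve}\label{ssec:dividing}

\begin{lemma}\label{lem:dividing}
There are an integer $c\geq1$ and real polynomials $f_1,f_2$ of degree
at most $c$ with the following properties.
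\begin{itemize}
\item Their homogenizations of degree $c$ define a finite map
  $\pi=(x_0^c:f_1:f_2)\colon\overline V\to\P^2$ of degree $c^2e$.
\item Every point of the unit circle of $\R^2$ has $c^2e$ distinct
  preimages, all in $U$, and $\pi$ is unramified at these points.
\item The pullback $X$ of the complex projective conic containing this
  circle is a smooth connected curve. It lies in the smooth locus of
  $\overline V$ and is transverse to $W$.
\end{itemize}
\end{lemma}

\begin{proof}
A general real hyperplane $\ell=0$ meeting $U$ cuts on $\overline V$ a
smooth connected curve $X_0$. Let $H_0$ be its divisor at infinity. By
Lemma~\ref{lem:divisor}, for large even $c$ the divisor $cH_0$ is
equivalent to a sum of $ce$ distinct points of $X_0\cap U$. This sum is
cut out on $X_0$ by a real form $f_1$ of degree $c$, which does not
vanish on $H_0$.

Put $f_2=\prod_{i=1}^c(\ell-\varepsilon_i)$, with small distinct real
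$\varepsilon_i$. Then $x_0,f_1,f_2$ have no common zero on
$\overline V$, so $\pi$ is finite of degree $c^2e$. The fiber over the
origin consists of $c^2e$ unramified points of $U$. The same holds over
a small disc of $\R^2$ around the origin.

By Bertini's theorem, the pullback of a general conic has the third
property. The ellipses contained in the small disc are Zariski dense
among conics. We choose a general one, and we compose $(f_1,f_2)$ with a
real affine map which sends it to the unit circle.
\end{proof}

We fix this curve $X$ until the end of Section~\ref{sec:diff}. It is
cut out by $w=f_1^2+f_2^2-1$, of degree $a=2c$. Its divisor at infinity
$H$ has even degree $h=ae$. Let $H_{\rm red}$ be the reduced divisor
with the same support. By adjunction and \eqref{eq:delta},
\begin{equation}\label{eq:kappa}
\kappa:=2\gamma-2+\deg(H_{\rm red})=(K+W+aL)\cdot aL=a(\delta-2e)+a^2e.
\end{equation}
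Thus a differential whose poles are simple, and consist of the points of
$H$ and $r$ other points, has $r+\kappa$ zeros counted with
multiplicity.

The function $\zeta=f_1+if_2$ on $X$ satisfies $\zeta\zeta^*=1$. Its
divisor is $c(H_+-H_-)$, where $H=H_++H_-$ and the divisors $H_+$ and
$H_-=\sigma H_+$ have disjoint supports. By Lemma~\ref{lem:dividing},
\[
X(\R)=\{|\zeta|=1\}\subset U,
\]
and $\zeta$ is a covering of degree $c^2e$ from $X(\R)$ to the unit
circle. We write $\zeta=e^{i\theta}$ on $X(\R)$. The sets
$X_+=\{|\zeta|<1\}$ and $X_-=\{|\zeta|>1\}$ are exchanged by $\sigma$.
Each is connected: the closure of a component of $X_+$, together with its
conjugate, is open and closed in $X$.

The following statement is the core of the proof. It is established in
Section~\ref{sec:diff}.

\begin{proposition}\label{prop:diff}
There are a finite set $S\subset X(\R)$ and divisors
$\nu_1,\ldots,\nu_l$ of degree $h$, with real coefficients and with
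support exactly $S$, such that:
\begin{itemize}
\item the $|S|+\kappa$ zeros of each $\omega[\nu_i-H]$ are real and
  simple;
\item the mean $\bar\nu=(\nu_1+\cdots+\nu_l)/l$ has a positive
  coefficient at every point of $S$.
\end{itemize}
\end{proposition}

\subsection{Choice of the coefficients}

\begin{lemma}\label{lem:coeff}
There are integers $m\geq2$, $D_*\geq1$ and $C_1$ with the following
property. Put $M=am$. For $D\geq D_*+2M$, put
$k=\lfloor(D-D_*)/M\rfloor$ and $D_j=D-jM$. Then there are real
polynomials $F_1,\ldots,F_k$ such that:
\begin{itemize}
\item $\deg(F_j)\leq D_j$, and $F_j$ has $hD_j$ simple zeros on
  $X(\R)$, none of which is a zero of $F_{j+1}$;
\item for $1\leq j<k$, the differential $\omega_j$ of
  \eqref{eq:omegaj} has $h(D_j+D_{j+1})+\kappa-\epsilon_j$ simple zeros
  on $X(\R)$, where $\sum_j\epsilon_j\leq C_1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r=|S|$, and extend the sequence $(\nu_i)$ periodically to all
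$i\geq1$. We will make $\omega_j/D$ close to $\omega[\nu_j-H]$, away
from small discs, for all but boundedly many $j$.

\smallskip
\textbf{The constants.} Pick two points $q_0,q_1\in X(\R)\setminus S$
at which no $\omega[\nu_i-H]$ vanishes. Around the points
$p\in S\cup\{q_0,q_1\}$, choose disjoint real discs $B_p$ which contain
no point of $H$ and no zero of any $\omega[\nu_i-H]$. Let $J_p$ be the
real arc of the concentric open disc of half the radius. Let $X^\circ$
be the complement of the interiors of the $B_p$. We write $\|\cdot\|$
for the supremum norm of differentials on $X^\circ$, for some Hermitian
metric.

By Rouch\'e's theorem, there is $\varepsilon_0>0$ such that every real
meromorphic differential $\omega$ with
$\|\omega-\omega[\nu_i-H]\|<\varepsilon_0$ for some $i$ satisfies:
\begin{itemize}
\item[$(*)$] $\omega$ has $r+\kappa$ simple real zeros outside the
  discs, and its number of zeros minus its number of poles is $-1$ in
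  $B_p$ for $p\in S$, and $0$ in $B_{q_0}$ and in $B_{q_1}$.
\end{itemize}
There is also $c_1$ such that $\|\omega[A]\|\leq c_1|A|$ for all
divisors $A$ of degree zero supported on the arcs $J_p$. Fix an even
integer $b\geq2$ for which Lemma~\ref{lem:divisor} applies to both
$J_{q_0}$ and $J_{q_1}$. Put $c_2=1+c_1(2r+2b)$, and choose $m\geq2$ so
that
\begin{equation}\label{eq:M}
2c_2/M<\varepsilon_0.
\end{equation}

By periodicity, the coefficients of all the sums
$\sum_{i=j}^{j'}(\nu_i-\bar\nu)$ are bounded in absolute value by some
$c_3$. Let $c_4>0$ be the least coefficient of $\bar\nu$, and fix an
integer $j_0\geq\max(1,2c_3/c_4)$. Finally, choose $D_*$ such that
$c_4D_*/2>c_3M+b+2$, and such that for $N\geq D_*$ real functions with
poles bounded by $NH$ come from real polynomials of degree at most $N$.
None of these constants depends on $D$.

\smallskip
\textbf{Real multiplicities.} For $1\leq j\leq k$, define a divisor
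$\mu_j$ on $S$ by $\mu_j=D_j\bar\nu$ if $j<j_0$, and by
\[
\mu_j=D_j\bar\nu+Dj\sum_{i=j}^{k-1}\frac{\nu_i-\bar\nu}{i(i+1)}
\qquad\text{if }j\geq j_0.
\]
It has degree $hD_j$. Since $(j+1)D_j-jD_{j+1}=D$, we have
\begin{equation}\label{eq:telescope}
(j+1)\mu_j-j\mu_{j+1}=D\nu_j\qquad\text{for }j_0\leq j<k.
\end{equation}
For $j\geq j_0$, summation by parts bounds the coefficients of
$\mu_j-D_j\bar\nu$ in absolute value by
\[
\frac{c_3D}{j+1}\leq\frac{c_3D_j}{j+1}+c_3M\leq\frac{c_4D_j}{2}+c_3M.
\]
As $D_j\geq D_*$, every coefficient of every $\mu_j$ exceeds $b+2$.

\smallskip
\textbf{The zeros of $F_j$.} Order $S$, round the partial sums of the
coefficients of $\mu_j$ to nearest even integers, and then subtract $b$
from one coefficient. This gives a divisor $n_j$ on $S$ with positive
even coefficients, of degree $hD_j-b$, such that
$|n_j-\mu_j|\leq2r+b$.

Replace each term $n_j(p)\,p$ by $n_j(p)$ distinct points of $J_p$. We
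take them to the left of $p$ if $j$ is even, and to the right of $p$ if
$j$ is odd. We take them so close to $p$ that the resulting divisor
$n_j'$ satisfies $\|\omega[n_j'-n_j]\|\leq1$.

The divisor $D_jH-n_j'$ has degree $b$, and even degree on each oval. By
Lemma~\ref{lem:divisor}, it is equivalent to a sum $Q_j$ of $b$ distinct
points, which we take in $J_{q_0}$ for even $j$ and in $J_{q_1}$ for odd
$j$. Put $Z_j=n_j'+Q_j$. There is a real polynomial $F_j$ of degree at
most $D_j$ whose divisor on $X$ is $Z_j-D_jH$. This proves the first
assertion. Moreover,
\begin{equation}\label{eq:error}
\|\omega[Z_j-\mu_j]\|\leq1+c_1|n_j+Q_j-\mu_j|\leq c_2 .
\end{equation}

\smallskip
\textbf{The zeros of $\omega_j$.} We have
$\omega_j=\omega[(j+1)Z_j-jZ_{j+1}-DH]$, so $\omega_j$ has
$h(D_j+D_{j+1})+\kappa$ zeros in all. Call \emph{gap} an interval, in
one of the arcs $J_p$, between two consecutive points of $Z_j$ or two
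consecutive points of $Z_{j+1}$. A gap contains no pole, and the
residues at its ends have the same sign. So it contains an odd number of
zeros, counted with multiplicity.

There are $h(D_j+D_{j+1})-2(r+1)$ gaps. At most $(\kappa+2r+2)/2$ of
them can contain more than one zero. Hence
$\epsilon_j\leq2(\kappa+2r+2)$ for every $j$.

Now let $j\geq j_0$. By \eqref{eq:telescope},
\[
\frac{\omega_j}{D}-\omega[\nu_j-H]
=\frac{j+1}{D}\,\omega[Z_j-\mu_j]-\frac{j}{D}\,\omega[Z_{j+1}-\mu_{j+1}].
\]
Since $j+1\leq k\leq D/M$, the norm of this differential is less than
$\varepsilon_0$, by \eqref{eq:M} and \eqref{eq:error}. So $\omega_j$
satisfies $(*)$.

For $p\in S$, the disc $B_p$ then contains $n_j(p)+n_{j+1}(p)-1$ zeros
and $n_j(p)+n_{j+1}(p)-2$ gaps. Each of $B_{q_0}$ and $B_{q_1}$ contains
$b$ zeros and $b-1$ gaps. In every disc there is thus one more zero than
there are gaps. So each gap contains exactly one zero, and the remaining
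zero is simple. It is also real, because non-real zeros come in pairs.
Therefore $\epsilon_j=0$ for $j\geq j_0$, and we may take
$C_1=2j_0(\kappa+2r+2)$.
\end{proof}

\subsection{Counting the critical points}

Condition \eqref{eq:M} forced the degrees $D_j$ to decrease by steps of
$M=am$ rather than $a$. To make up for this, we apply
Lemma~\ref{lem:layers} along an $m$-fold cover of $X$ whose ramification
points are real.

Let $F_1,\ldots,F_k$ be given by Lemma~\ref{lem:coeff}. Let
$\Sigma\subset X(\R)$ be the finite set of real zeros of the $F_j$ and
of the $\omega_j$. For real $\vartheta$ and $\rho>0$, the polynomial
\[
v=\bigl((f_1^2-f_2^2)\cos\vartheta-2f_1f_2\sin\vartheta\bigr)/\rho
\]
has degree at most $a$, and it equals $\cos(2\theta+\vartheta)/\rho$ on
$X(\R)$. Choose $\vartheta$ so that $v$ does not vanish on $\Sigma$, and
then choose $\rho$ small. Then $|v|\geq2m$ on $\Sigma$, and every value
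in $[-2m,2m]$ is taken at $4c^2e=a^2e$ points of $X(\R)$, with
$dv\neq0$ there.

On the surface $X(\R)\times\R$, put $y(x,u)=P(u,v(x))$, with $P$ as in
Lemma~\ref{lem:plane}, and consider the projection of
$Y=\{y=0,\ dy\neq0\}$ to $X(\R)$. Above each point of $\Sigma$ it has
$m$ unramified points. It also has $m(m-1)a^2e$ simple folds, none of
them above $\Sigma$. The pullback of $\omega_j$ has a simple zero at
each fold. So Lemma~\ref{lem:layers} applies with $N_0=mhD_1=MeD_1$ and
\begin{align*}
N_j&=m\bigl(h(D_j+D_{j+1})+\kappa-\epsilon_j\bigr)+m(m-1)a^2e\\
   &=2MeD_j+M(\delta-2e)-m\epsilon_j,
\end{align*}
where we used \eqref{eq:kappa} and $D_{j+1}=D_j-M$.

If $u$ is given the weight $a$, then $y$ has degree at most $M$ and
$y^jF_j$ has degree at most $D$. Lemma~\ref{lem:cylinder}, with
$Z=X(\R)$, now gives $R(U,D)\geq\sum_jN_j$. We have
\[
(k-1)M=D-M-D_k,\qquad 2\sum_{j=1}^{k-1}D_j=(k-1)(D+D_k).
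\]
It follows that
\[
R(U,D)\geq eD^2+(\delta-2e)D-e(M^2+MD_k+D_k^2)-(\delta-2e)(M+D_k)-mC_1 .
\]
Since $D_*\leq D_k<D_*+M$, this proves \eqref{eq:goal}, and hence
Theorem~\ref{thm:main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The components of $\overline V$ are smooth and pairwise disjoint. A
component with a real point meets its conjugate, so it is defined over
$\R$. The number $\Delta(V,D)$ is additive over components. For large
$D$, Serre's vanishing theorem allows one to prescribe a polynomial of
degree at most $D$ independently on each component. The first assertion
thus follows from Theorem~\ref{thm:main}. For the second, apply the
bound of \cite{SS} to the union of the components which have a real
point. Each of the other components contributes at least $(D-1)^d$ to
$\Delta(V,D)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:diff}}\label{sec:diff}

We first construct differentials without zeros on the half $X_+$, where
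no reality condition is imposed. We then glue each of them to its
conjugate across $X(\R)$.

Let $\mathcal A$ be the space of functions holomorphic near
$\overline{X_+}$, with the $C^1$ norm on $\overline{X_+}$. We say that
$\varphi\in\mathcal A$ is \emph{admissible} if $d\zeta/\zeta+d\varphi$
has no zero on $\overline{X_+}$. This is an open condition. We use three
classical facts; see \cite{For,Bis,FFW}.
\begin{itemize}
\item (Weierstrass) On an open Riemann surface, every divisor is the
  divisor of a meromorphic differential, and finite jets of holomorphic
  functions can be prescribed at finitely many points.
\item (Mergelyan--Bishop) Let $\Gamma$ be a compact set without interior
  in an open Riemann surface $\Omega$, and assume that
  $\Omega\setminus\Gamma$ has no relatively compact component. Then
  every continuous function on $\Gamma$ is a uniform limit of functions
  holomorphic on $\Omega$.
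\item (Runge) Let $E\subset X$ be compact, and let $E'\subset X\setminus
  E$ meet every component of $X\setminus E$. Then every function
  holomorphic near $E$ is a uniform limit on $E$ of meromorphic
  functions on $X$ with poles only in $E'$.
\end{itemize}

\subsection{A differential without zeros}

The next lemma adapts the argument of Gunning and Narasimhan \cite{GN},
see also \cite{KS}, to logarithmic poles with prescribed jets.

\begin{lemma}\label{lem:seed}
There is an admissible function in $\zeta\mathcal A$.
\end{lemma}

\begin{proof}
Let $\Omega=\{|\zeta|<1+\varepsilon\}$, with $\varepsilon>0$ so small
that $\Omega$ retracts onto $\overline{X_+}$. Take a meromorphic
differential $\eta_0$ on $\Omega$ without zeros, whose poles are simple
and are the points of $H_+$. After multiplying it by the exponential of
a function with suitable jets, we may assume that
$\eta_0=(1+O(\zeta))\,d\zeta/\zeta$ near these points.

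Let $\Gamma\subset\Omega$ be a finite connected graph with smooth edges
$\Gamma_1,\ldots,\Gamma_q$, which is a deformation retract of $\Omega$
and has the points of $H_+$ among its vertices. For a continuous
function $\psi$ on $\Gamma$, put
\[
I_i(\psi)=\int_{\Gamma_i}\Bigl(e^{\zeta\psi}\eta_0-\frac{d\zeta}{\zeta}\Bigr).
\]
The differentials $\zeta\eta_0$ and $\eta_0-d\zeta/\zeta$ are
holomorphic. So $I_i$ is well defined, and it is uniformly continuous on
bounded sets for the supremum norm.

It suffices to find $\psi$ holomorphic on $\Omega$ with $I_i(\psi)=0$
for all $i$. Indeed, we then have
$e^{\zeta\psi}\eta_0-d\zeta/\zeta=d\varphi$, where $\varphi$ is
holomorphic on $\Omega$ and vanishes at all the vertices. This function
is admissible. Near a point of $H_+$, the differential $d\varphi$ is a
holomorphic multiple of $d\zeta$, so $\varphi$ is divisible by $\zeta$.

Parametrize an arc in the interior of $\Gamma_i$ by $x\in[-1,1]$. Let
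$\psi_i$ be $(1-|x|)/\zeta$ on this arc and $0$ elsewhere on $\Gamma$.
For $\lambda\in\C^q$, the number $I_i(\sum_j\lambda_j\psi_j)$ is a
constant plus $\Phi_i(\lambda_i)$, where
\[
\Phi_i(z)=\int_0^1e^{zx}\rho_i(x)\,dx ,
\]
and $\rho_i$ is continuous. We have $\rho_i(1)\neq0$ because $\eta_0$
has no zero. So $\Phi_i$ is a nonzero entire function of exponential
type, and it tends to $0$ at both ends of the imaginary axis. No nonzero
function $z_0+e^{z_1z+z_2}$ has this last property. By Hadamard's
factorization theorem, $\Phi_i$ therefore omits no value.

Hence the holomorphic map $\lambda\mapsto(I_i(\sum_j\lambda_j\psi_j))_i$
from $\C^q$ to $\C^q$ has an isolated zero. Such a zero persists under
perturbations that are uniformly small near it. By the Mergelyan--Bishop
theorem, we may thus replace the $\psi_j$ by functions holomorphic on
$\Omega$ and still find a zero.
\end{proof}

\subsection{The convex hull of admissible functions}

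The zero function is not admissible when $\kappa>0$. Nevertheless, it is
a limit of averages of admissible functions.

\begin{lemma}\label{lem:hull}
There are admissible functions $\varphi_1,\ldots,\varphi_l$, meromorphic
on $X$ with poles only at the points of $H_-$, such that
\[
\Bigl|\frac1l\sum_{i=1}^l\frac{d\varphi_i}{d\theta}\Bigr|<1
\qquad\text{on }X(\R).
\]
\end{lemma}

\begin{proof}
Let $\mathcal C\subset\mathcal A$ be the closed convex hull of the
admissible functions. We show that $0\in\mathcal C$.

Consider the entire function $E(z)=\int_0^z(e^s-1)\,ds/s=z+O(z^2)$. Let
$\varphi$ be admissible, and put $\xi=\zeta e^\varphi$. For every
$t\in\C$,
\[
\frac{d\zeta}{\zeta}+d\bigl(\varphi+E(t\xi)\bigr)
=e^{t\xi}\,\frac{d\xi}{\xi}
=e^{t\xi}\Bigl(\frac{d\zeta}{\zeta}+d\varphi\Bigr).
\]
So $\varphi+E(t\xi)$ is admissible. Take $t=2\Lambda e^{i\tau}$ with
$\Lambda>0$, and average against the probability measure
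$(1\pm\cos\tau)\,d\tau/2\pi$. Only the linear term of $E$ survives, and
we obtain
\begin{equation}\label{eq:line}
\varphi\pm\Lambda\zeta e^{\varphi}\in\mathcal C
\qquad\text{for all admissible $\varphi$ and all $\Lambda>0$}.
\end{equation}

Let $\varphi=\zeta\psi$ be given by Lemma~\ref{lem:seed}. For large
$\Lambda$, the function
$\varphi_\Lambda=\varphi+2\psi e^{-\varphi}/\Lambda$ is admissible too.
By \eqref{eq:line}, the set $\mathcal C$ contains
\[
\tfrac12\bigl(\varphi+\Lambda\zeta e^{\varphi}\bigr)
+\tfrac12\bigl(\varphi_\Lambda-\Lambda\zeta e^{\varphi_\Lambda}\bigr)
=\varphi-\zeta\psi+O(1/\Lambda)=O(1/\Lambda).
\]
Hence $0\in\mathcal C$.

We can therefore find a convex combination of admissible functions, with
rational weights, whose norm is as small as we wish. Repeating terms
turns it into a mean. Finally, we apply Runge's theorem to each function
on $\{|\zeta|\leq1+\varepsilon\}$, for small $\varepsilon$. Every
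component of the complement of this set contains a pole of $\zeta$, that
is, a point of $H_-$. Admissibility and the required inequality are open
conditions, so they are preserved.
\end{proof}

\subsection{Gluing the two halves}

The construction below is modelled on the Hermite--Biehler theorem. Let
$\varphi$ be one of the functions of Lemma~\ref{lem:hull}, and put
\[
\eta=-\frac1c\Bigl(\frac{d\zeta}{\zeta}+d\varphi\Bigr).
\]
This differential has no zero on $\overline{X_+}$. Its poles there are
simple, with residue divisor $-H_+$. On $X(\R)$ we write
$\eta=\alpha\,d\theta$, so that $\alpha=-(i+d\varphi/d\theta)/c$ does
not vanish and $\eta^*=\bar\alpha\,d\theta$. For a large odd integer
$N$, set
\[
S=\{\zeta^N=1\}\subset X(\R),\qquad
\eta_N=\frac{\eta-\zeta^N\eta^*}{1-\zeta^N}.
\]

\textbf{Residues.} Since $\zeta^*=1/\zeta$, the differential $\eta_N$ is
real. For large $N$, the term $\zeta^N\eta^*$ is holomorphic at the
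points of $H_+$. So $\eta_N$ has simple poles there, with residue
divisor $-H_+$, and by symmetry the same holds for $H_-$. Its other
poles are simple and lie in $S$. The residue at $p\in S$ is
\begin{equation}\label{eq:residue}
\nu(p)=-\frac2N\im\alpha(p)
=\frac{2}{cN}\Bigl(1+\im\frac{d\varphi}{d\theta}(p)\Bigr).
\end{equation}
By the residue theorem, $\nu=\sum_{p\in S}\nu(p)\,p$ has degree $h$.

\textbf{Periods.} The differential $\beta_N=\eta_N-\omega[\nu-H]$ is
real and holomorphic. We claim that $\beta_N\to0$ as $N\to\infty$.

Choose closed paths which generate $H_1(X,\Z)$, avoid $H$, and meet
$X(\R)$ in finitely many points. We arrange that $\zeta$ is real and
negative along the paths near these points; this is possible because
$\zeta$ takes the value $-1$ on every oval. As $N$ is odd,
$|1-\zeta^N|$ is bounded below on the paths by a fixed positive multiple
of $\max(1,|\zeta|^N)$. So $\eta_N$ is uniformly bounded on them. It
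converges to $\eta$ in $X_+$ and to $\eta^*$ in $X_-$.

On $X_+$, the form $\re\eta$ is the differential of
$-(\log|\zeta|+\re\varphi)/c$. The $\sigma$-invariant extension of this
function is continuous on $X\setminus H$, and its differential on $X_-$
is $\re\eta^*$. By dominated convergence, the real parts of the periods
of $\eta_N$ along our paths tend to $0$. They equal the real parts of
the periods of $\beta_N$. A holomorphic differential depends linearly on
these real parts, which proves the claim.

\textbf{Zeros.} On $X(\R)$, write $\beta_N=b_N\,d\theta$ and
$\Theta=N\theta/2-\arg\alpha$. A direct computation gives
\begin{equation}\label{eq:phase}
\sin(N\theta/2)\,\frac{\omega[\nu-H]}{d\theta}
=|\alpha|\sin\Theta-b_N\sin(N\theta/2).
\end{equation}
For large $N$, the phase $\Theta$ increases with $\theta$, and
$|b_N|<|\alpha|$. So \eqref{eq:phase} vanishes between any two
consecutive points at which $\Theta\in\pi/2+\pi\Z$.

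Along each oval, $\Theta$ increases by a multiple of $\pi$. We compute
the total increase. The differential $d\zeta/\zeta$ has $\kappa$ zeros.
None of them is real, and by symmetry $\kappa/2$ of them lie in $X_+$.
The function $\alpha$ is the boundary value of $i\eta/(d\zeta/\zeta)$,
which has no zero and $\kappa/2$ poles in $X_+$. By the argument
principle, $\arg\alpha$ varies by $-\pi\kappa$ along
$X(\R)=\partial X_+$. Since $|S|=N\deg(\zeta)$, the total increase of
$\Theta$ is $\pi(|S|+\kappa)$.

View $\omega[\nu-H]$ as a section of the line bundle
$\Omega^1_X(S+H_{\rm red})$, whose degree is $|S|+\kappa$. We have found
$|S|+\kappa$ distinct real zeros of this nonzero section. So all its
zeros are real and simple.

\textbf{Conclusion.} Apply this construction to
$\varphi_1,\ldots,\varphi_l$ with the same large $N$. It yields divisors
$\nu_1,\ldots,\nu_l$ on $S$, and their mean has positive coefficients by
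\eqref{eq:residue} and Lemma~\ref{lem:hull}. Both properties are stable
under small changes of the $\nu_i$ which preserve the degree. We may
therefore assume that no coefficient $\nu_i(p)$ vanishes. The zeros of
the sections then avoid $S$, so they are zeros of the differentials
$\omega[\nu_i-H]$. This proves Proposition~\ref{prop:diff}.\qed

\section{Proof of Theorem~\ref{thm:curve}}\label{sec:curve}

Let $f=x^2+y^2+x^e+2y^e$. The curves $\overline{V_\varepsilon}$ meet the
line at infinity transversely, in $e$ non-real points, and they are
smooth for small $\varepsilon>0$. Their polar degrees are
$\delta_1=e(e-1)$ and $\delta_2=e$, which gives the stated value of
$\Delta(V_\varepsilon,D)$.

At a critical point of $f$ we have $f=(1-2/e)(x^2+y^2)$, with
$|x|^{e-2}\in\{0,2/e\}$ and $|y|^{e-2}\in\{0,1/e\}$. So the only
singular point of $\overline{V_0}$ is the node at the origin. By
B\'ezout's theorem $\overline{V_0}$ is irreducible, and hence
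$\overline{V_0}\setminus\{0\}$ is connected.

Near the origin, the functions
\[
z,\,z'=x\sqrt{1+x^{e-2}}\pm iy\sqrt{1+2y^{e-2}}
\]
are holomorphic coordinates in which $f=zz'$. Fix $\rho>0$ such that
this chart contains the closed bidisc of radius $2\rho$, and let
$\varepsilon<\rho/2$. Then $z$ is a coordinate on the part
$\varepsilon^2/(2\rho)\leq|z|\leq2\rho$ of $V_\varepsilon$, where
conjugation is $z\mapsto\varepsilon^2/\bar z$. For small $\varepsilon$,
the real locus is the single oval $|z|=\varepsilon$. Let
$A\subset V_\varepsilon$ be the annulus $\varepsilon^2/\rho<|z|<\rho$.

For large $D$, Lemma~\ref{lem:divisor} gives a real polynomial of degree
at most $D$ with $eD$ simple zeros on the oval. Adding a small generic
linear form makes its critical points nondegenerate. By Rolle's theorem,
$R(V_\varepsilon,D)\geq eD$. For the upper bound, we show that one more
real critical point forces a polynomial to be both small and large away
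from the oval.

\begin{lemma}\label{lem:neck}
Let $g$ be a real polynomial of degree at most $D$ with more than $eD$
nondegenerate critical points on the oval. Assume that $g$ maps the oval
onto $[-1,1]$. Then
\[
\min_{|z|=r}|g|\leq2\quad\text{for }\varepsilon\leq r\leq\rho,
\qquad\text{and}\qquad
\max_{\rho/2\leq|z|\leq3\rho/2}|g|\geq
\frac1\pi\Bigl(\frac{\rho}{16\varepsilon}\Bigr)^{eD/2}.
\]
\end{lemma}

\begin{proof}
The map $g\colon\overline{V_\varepsilon}\to\P^1$ has degree at most
$eD$. Choose $s\in(1,2)$ which is not the modulus of a critical value.
Let $\Omega$ be the component of $\{|g|<s\}$ which contains the oval. It
is invariant under conjugation.

Suppose that $\overline\Omega$ misses a circle $|z|=r$ with
$\varepsilon<r\leq\rho$. Then it also misses the conjugate circle, so
$\overline\Omega\subset A$. By the maximum principle, no component of
the complement of $\Omega$ is a disc contained in $A$. Thus
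$\chi(\Omega)\geq0$. Now $g$ maps $\Omega$ properly onto a disc. By the
Riemann--Hurwitz formula, it has at most $eD-\chi(\Omega)\leq eD$
critical points in $\Omega$, a contradiction. This proves the first
inequality.

Put $q=z\,dg/dz$. On the oval, $g$ goes from $-1$ to $1$ along an arc of
angle at most $\pi$, so $\max|q|\geq2/\pi$ there. Let $N=eD$, which is
even. Pick $N$ zeros $z_1,\ldots,z_N$ of $q$ on the oval, and set
\[
B(z)=(\varepsilon z)^{-N/2}\prod_{i=1}^N(z-z_i).
\]
We have $|B|\leq2^N$ on the oval, and
$|B|\geq(\rho/(4\varepsilon))^{N/2}$ on $\partial A$. The maximum
principle for $q/B$ gives
\[
\max_{\partial A}|q|\geq\frac2\pi\Bigl(\frac{\rho}{16\varepsilon}\Bigr)^{N/2}.
\]
As $|q|$ is invariant under conjugation, this maximum is reached on
$|z|=\rho$. Cauchy's estimate on a disc of radius $\rho/2$ gives the
second inequality.
\end{proof}

We use the following compactness property \cite[Thm.~4.1.9]{Hor}. A
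sequence of subharmonic functions on a plane domain, locally uniformly
bounded above, either tends to $-\infty$ locally uniformly or has a
subsequence which converges in $L^1_{\rm loc}$.

Suppose that $R(V_\varepsilon,D)>eD$ along a sequence
$\varepsilon\to0$, where $D\geq1$ may depend on $\varepsilon$. Choose
polynomials $g$ as in Lemma~\ref{lem:neck}. On
$\overline{V_\varepsilon}$, define
\[
u=\frac1D\log|g|-\frac12\log(1+|x|^2+|y|^2)-\Lambda,
\]
where the constant $\Lambda$ is chosen so that $\max u=0$. By the second
inequality of Lemma~\ref{lem:neck}, $\Lambda\to+\infty$. In each affine
chart of $\P^2$, the function $u$ is a subharmonic function minus a
fixed smooth function.

On the annulus $\rho/2<|z|<\rho$, the subharmonic functions
$v=D^{-1}\log|g|-\Lambda$ are uniformly bounded above. We claim that
they tend to $-\infty$ locally uniformly. Otherwise, a subsequence
converges in $L^1_{\rm loc}$. On a smaller annulus, the Riesz
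decomposition then gives
\[
v(z)\geq-O(1)+\int\log|z-s|\,d\mu(s)
\geq-O(1)+\int\log\bigl||z|-|s|\bigr|\,d\mu(s),
\]
where the positive measures $\mu$ have bounded mass and bounded support.
So the integral of $\min_{|z|=r}v$ over a fixed interval of radii is
bounded below. But $\min_{|z|=r}v\leq\log2-\Lambda$ by the first
inequality of Lemma~\ref{lem:neck}. This proves the claim.

By the implicit function theorem, every point of
$\overline{V_0}\setminus\{0\}$ lies in a coordinate disc which deforms
with $\varepsilon$ into a coordinate disc of $\overline{V_\varepsilon}$.
If $u\to-\infty$ uniformly on a non-empty open subset of such a disc,
then by compactness $u\to-\infty$ locally uniformly on the whole disc.
Since $\overline{V_0}\setminus\{0\}$ is connected, the claim implies
that $u\to-\infty$ uniformly on $\overline{V_\varepsilon}\setminus A$.
The maximum principle for $v$ extends this to $A$, which contradicts
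$\max u=0$.

Hence, for all sufficiently small $\varepsilon$, we have
$R(V_\varepsilon,D)\leq eD$ for every $D\geq1$.\qed

\end{document}
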